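\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title[The degree of positive definite estimators]
{Lower bounds for the algebraic degree \\ of positive definite covariance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether an estimator for generic linear covariance models can always be
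positive definite and yet have smaller algebraic degree than the dual maximum
likelihood estimator. For estimators given by a homogeneous algebraic link, the
answer is no. For semialgebraic estimating equations, under a mild finiteness
hypothesis, the degrees in two consecutive model dimensions add up to at least
the dual ML degree. We also treat arbitrary formulas that take the model as
input. If $d$ is the smaller of the projective dimension and the codimension of
the model, then the least possible degree for $n\times n$ matrices is
$\Theta(n^d)$ for fixed $d$, and $2^{\Theta(n^2)}$ for $d$ proportional
to~$n^2$. The dual estimator attains both rates.
\end{abstract}

\maketitle

\section{Introduction}

A linear covariance model, in the sense of Anderson \cite{And}, consists of the
positive definite matrices in a linear space $\LL$ of symmetric $n\times n$
matrices. Most estimators for such a model are solutions of polynomial
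equations. The number of complex solutions is the number of paths followed by a
homotopy method that solves these equations completely. It also governs the
size of an exact description of the estimate.

Sturmfels, Timme and Zwiernik \cite{STZ} computed this number for the maximum
likelihood estimator (MLE) and for the dual MLE. They singled out the latter,
within the class of M-estimators, as a cheaper substitute that is still
positive definite and first-order efficient. The saving is substantial. For a
generic model of dimension $m=11$ with $n=6$, the count drops from $60177$ to
$3054$. We write $\phi(n,m)$ for the dual ML degree of a generic model.

Can a third estimator lower the count again? If positive definiteness is given
up, then generalized least squares lowers it to one without losing efficiency.
We prove that there is little room for improvement once the estimate is required
to be a covariance matrix. The obstruction is the boundary of the positive
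definite cone, and efficiency plays no role in it.

Earlier work determines the degrees of particular estimators. The numbers
$\phi(n,m)$ were introduced by Sturmfels and Uhler \cite{SU}. Manivel,
Micha{\l}ek, Monin, Seynnaeve and Vodi\v{c}ka \cite{MMMSV} proved that they are
polynomial in $n$, and Manivel \cite{Man} treated the ML degree for $m\le4$.
Am\'endola and Zwiernik \cite{AZ} compared the degrees of three loss functions.
Kobayashi and Wynn \cite{KW} simplified likelihood equations while retaining
efficiency, which is a local requirement. In optimization, Nie, Ranestad and
Sturmfels \cite{NRS} studied the degree of the optimal point of a semidefinite
program, and the algorithm in \cite{HNS} finds an algebraic feasible point. In
our question the point may be chosen anywhere in the interior of the feasible
set. We are not aware of earlier lower bounds that allow this freedom.

Section~\ref{sec2} defines the degree and describes three families of
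estimators. Section~\ref{sec3} contains the geometry. We show that positive
definiteness forces the equations of an estimator to vanish on the conormal
varieties of all rank strata. An identity from \cite{MMMSV} turns this into a
numerical bound. The second step is in the spirit of work on the Poincar\'e
problem by Soares \cite{Soa} and by Falla Luza and Fassarella \cite{FF}, who
bound polar degrees of invariant varieties of foliations and webs.

Section~\ref{sec4} treats semialgebraic estimating equations that have a
positive definite solution in every model, and finitely many in the
one-dimensional and saturated models. Their degrees $D_m$ satisfy
$D_{m-1}+D_m\ge\phi(n,m)$ for $3\le m<\binom{n+1}{2}$. In the worst case over
$m$, they thus gain at most a factor of two on the dual MLE. In
Section~\ref{sec5} we obtain the sharp bound $D_m\ge\phi(n,m)$ for homogeneous
algebraic links and generic data. Within that family, equality in two
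consecutive nontrivial dimensions characterizes the dual MLE up to rescaling.

In Section~\ref{sec6} we drop all assumptions on the form of the equations. The
resulting bounds are exact for pencils and hyperplanes, and they give the two
growth rates stated in the abstract. All our results concern generic models.
They do not conflict with the rational formulas for special models, such as
binary trees, in \cite{STZ}. Nor do they bound the cost of approximating a single
solution, for which one path can suffice; see~\cite{SPT}.

\section{Estimators}\label{sec2}

Fix $n\ge2$ and set $N=\binom{n+1}{2}$. The space $\S^n$ of real symmetric
matrices carries the inner product $\langle A,B\rangle=\tr(AB)$, which we extend
bilinearly to complex matrices. We write $\S^n_+$ for the open cone of positive
definite matrices, and $\PP\simeq\PP^{N-1}$ for the complex projective space of
symmetric matrices. A nonzero matrix and its class in $\PP$ get the same symbol.
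A \emph{model} is a linear subspace $\LL\subseteq\S^n$ that meets $\S^n_+$.

Fix the sample covariance matrix $S\in\S^n_+$. An estimator then produces a set
$E$ of pairs $(\LL,\Sigma)$, where $\LL$ is a model of dimension $m$ and
$\Sigma\in\LL$ is nonzero. Form the Zariski closure of $E$ in
${\rm Gr}(m,N)\times\PP$. The \emph{degree} of $E$ is the number of points,
possibly infinite, in its fiber over a generic point of the complex
Grassmannian. For an estimator that is defined piecewise, all pieces are counted.

This number does not depend on how the estimator is written down. Suppose the
pairs in $E$ satisfy a system of polynomial equations in $\LL$, $\Sigma$ and any
auxiliary unknowns. Then, for generic $\LL$, the number of complex solutions of
that system is at least the degree of $E$. For instance, the dual MLE is the
positive definite solution of
\begin{equation}\label{eq:dual}
\Sigma\in\LL,\qquad K\Sigma=I_n,\qquad K-S^{-1}\in\LL^\perp ,
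\end{equation}
so its degree is at most $\phi(n,m)$. We consider three families of competitors.

\smallskip

\textbf{Estimating equations:} Let $\psi:\S^n_+\to\S^n$ be a semialgebraic map.
It may depend on $S$ in any manner, but it does not depend on the model. The
equations are
\begin{equation}\label{eq:estimating}
\Sigma\in\LL,\qquad \psi(\Sigma)\in\LL^\perp .
\end{equation}
These describe the critical points of any loss function whose gradient $\psi$ is
semialgebraic. The MLE has $\psi=\Sigma^{-1}S\Sigma^{-1}-\Sigma^{-1}$. We do not
assume that $\psi$ is a gradient.

\smallskip

\textbf{Homogeneous links:} A \emph{homogeneous algebraic link} is an injective,
real analytic and semialgebraic map $g:\S^n_+\to\S^n$ such that
$g(t\Sigma)=t^a g(\Sigma)$ for some $a$ and all $t>0$. The associated estimator
matches moments after applying $g$:
\begin{equation}\label{eq:link}
\Sigma\in\LL,\qquad g(\Sigma)-g(S)\in\LL^\perp .
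\end{equation}
Homogeneity makes it equivariant under scaling of the data. If $g$ is the
gradient of a strictly concave function, then \eqref{eq:link} is a Bregman
projection; compare \cite{Zwi}. Examples are the powers $g=\Sigma^{-p}$ with
rational $p>0$, and the gradients of $\log\det\Sigma+\sum_I b_I\log\det\Sigma_{I,I}$
with weights $b_I\ge0$. The dual MLE has $g=\Sigma^{-1}$.

\smallskip

\textbf{Arbitrary formulas:} Here $E$ is any set of pairs with $\Sigma\in\S^n_+$
whose first entries are dense among the models of dimension $m$. This allows
equations that change with $\LL$, case distinctions, and procedures with several
stages.

\smallskip

The next example shows why a hypothesis of positive definiteness is needed.

\begin{exmp}\label{ex:gls}
Generalized least squares has $\psi=S^{-1}(S-\Sigma)S^{-1}$. This estimator is
first-order efficient \cite{Bro}, and its degree is one. Take $S=I_3$ and let
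$\LL$ be the hyperplane $6\sigma_{11}+3\sigma_{22}=\sigma_{33}$. The estimate
is the indefinite matrix $\frac{1}{23}\diag(-1,11,27)$. By
Theorem~\ref{thm:arbitrary}(a), every rational formula fails in this way on an
open set of hyperplane models in $\S^3$.
\end{exmp}

\section{The Boundary of the Cone}\label{sec3}

We work in $\PP\times\PP$, with coordinates $(\Sigma,Y)$ and hyperplane classes
$h$ and $k$. For $0<r<n$, the conormal variety of the matrices of rank at most
$r$ is
$$
C_r\;=\;\bigl\{(\Sigma,Y)\,:\,\Sigma Y=0,\ \rank\Sigma\le r,\ \rank Y\le n-r\bigr\}.
$$
It is irreducible of dimension $N-2$. For $0<m<N$, the \emph{algebraic degree of
semidefinite programming} equals $\delta(m,n,r)=h^{N-m-1}k^{m-1}\cdot[C_r]$. See
\cite[Lemma~6, Theorems~7 and~10]{NRS}. We shall use the identities
\begin{equation}\label{eq:mmmsv}
n\,\phi(n,m)=\sum_{r=1}^{n-1}(n-r)\,\delta(m,n,r),\qquad
n\,\phi(n,m+1)=\sum_{r=1}^{n-1}r\,\delta(m,n,r).
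\end{equation}
The first is \cite[Corollary~3.6]{MMMSV}. The second follows from it by the
symmetries $\phi(n,m+1)=\phi(n,N-m)$ and $\delta(N-m,n,r)=\delta(m,n,n-r)$.

We call a subvariety $Z\subset\PP\times\PP$ a \emph{correspondence} if each of its
components has dimension $N-1$ and maps onto the first factor. Its multidegrees
are
$$
e_m(Z)\;=\;h^{N-m}k^{m-1}\cdot[Z].
$$

\begin{prop}\label{prop:multiplicity}
If a correspondence $Z$ contains $C_1,\ldots,C_{n-1}$, then
$e_m(Z)\ge\phi(n,m)$ for $0<m<N$.
\end{prop}

\begin{proof}
The polynomial $\det\Sigma$ vanishes on no component of $Z$. Its divisor is
therefore an effective cycle of class $nh\cdot[Z]$. Choose a component that
contains $C_r$, and let $(\mathcal O,\mathfrak m)$ be its local ring along $C_r$.
This is a domain of dimension one. Some $r\times r$ minor of $\Sigma$ is a unit
in $\mathcal O$, and the corresponding Schur complement has its entries in
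$\mathfrak m$. Hence $\det\Sigma\in\mathfrak m^{n-r}$, and the coefficient of
$C_r$ in our cycle is
$$
{\rm length}\,\bigl(\mathcal O/(\det\Sigma)\bigr)\;\ge\;
{\rm length}\,\bigl(\mathcal O/\mathfrak m^{n-r}\bigr)\;\ge\; n-r .
$$
The class $h^{N-m-1}k^{m-1}$ is nonnegative on effective cycles. Intersecting
with it gives $n\,e_m(Z)\ge\sum_r(n-r)\,\delta(m,n,r)$. Now apply \eqref{eq:mmmsv}.
\end{proof}

\begin{exmp}
Let $n=4$ and $m=3$. A generic quartic symmetroid has class $\delta(3,4,3)=16$,
and it has $\delta(3,4,2)=10$ nodes. The bound is $(16+2\cdot10)/4=9$. This is
the dual ML degree listed in \cite[Table~1]{STZ}.
\end{exmp}

The next result derives the hypothesis of Proposition~\ref{prop:multiplicity}
from positive definiteness. The idea is to move a model until it touches the
cone in a single ray, to which every estimate must then converge. We use two
facts about a nonempty semialgebraic set $G$. Its dimension equals that of its
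Zariski closure, and its Euclidean closure satisfies
$\dim(\overline G\setminus G)<\dim G$; see \cite[Section~2.8]{BCR}.

\begin{prop}\label{prop:boundary}
Let $G\subset\PP\times\PP$ be a semialgebraic set of real points $(\Sigma,Y)$ with
$\Sigma$ positive definite, and assume $\dim G\le N-1$. Let $\WW$ be either
$\{0\}$ or a nonempty open subset of $\S^n$. Suppose that, for each $W\in\WW$ and
each $0<m<N$, a dense set of $m$-dimensional models $\LL$ admits a point
$$
(\Sigma,Y)\in G\qquad\hbox{with}\qquad\Sigma\in\LL
\quad\hbox{and}\quad Y\in\LL^\perp+\R W .
$$
Then the union $Z$ of the $(N-1)$-dimensional components of the Zariski closure
of $G$ contains $C_1,\ldots,C_{n-1}$.
\end{prop}

\begin{proof}
Let $B=\overline G\setminus G$, so $\dim B\le N-2$. Since $G\setminus Z$ has
dimension at most $N-2$, we also have $\dim(B\setminus Z)\le N-3$. As $C_r$ is
irreducible, it suffices to show that $B\cap C_r$ has dimension $N-2$.

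Put $\kappa=\binom{n-r+1}{2}$. The positive semidefinite points of rank $r$ in
$\PP$ form a manifold of dimension $N-1-\kappa$. Over a generic point $\Sigma_0$
of this manifold, the fiber $B_0$ of $B$ thus has dimension at most $\kappa-1$.
Let $Y_0$ be any positive semidefinite matrix of rank $n-r$ with $\Sigma_0Y_0=0$.
We claim that $Y_0\in B_0$. This proves the proposition, because such pairs
$(\Sigma_0,Y_0)$ form a set of dimension $(N-1-\kappa)+(\kappa-1)=N-2$.

Let $\LL$ be a generic real subspace of dimension $m=\kappa+1$ subject to
$\Sigma_0\in\LL\subseteq Y_0^\perp$. Every positive semidefinite matrix in
$Y_0^\perp$ lies in the space $F=\{\Sigma:\Sigma Y_0=0\}$. Since
$\kappa+\dim F=N-r(n-r)\le N-1$, we have $(m-1)+(\dim F-1)\le N-2$. Working in
$Y_0^\perp/\R\Sigma_0$, we find $\LL\cap F=\R\Sigma_0$. So $\Sigma_0$ is the only
positive semidefinite point of $\PP\LL$.

Pick a generic $W\in\WW$ and set $\MM=\LL^\perp+\R W$. The space $\LL$ is a limit
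of models, as one sees by replacing $\Sigma_0$ with $\Sigma_0+\epsilon I_n$ in a
basis. It is hence a limit of models from our dense set. The corresponding points
of $G$ accumulate at a point $(\Sigma_0,Y_1)$ with $Y_1\in B_0\cap\PP\MM$.

If $\WW=\{0\}$, then $\MM$ is a generic subspace of codimension $\kappa$ in
$\Sigma_0^\perp$ through $Y_0$. If $\WW$ is open, then
$\MM^\perp=\LL\cap W^\perp$ is a generic $\kappa$-dimensional subspace of
$Y_0^\perp$, so $\MM$ is a generic subspace of codimension $\kappa$ in $\S^n$
through $Y_0$. The projection of $B_0\setminus\{Y_0\}$ from $Y_0$ has dimension
less than $\kappa$. In both cases, $\PP\MM$ therefore misses
$B_0\setminus\{Y_0\}$. We conclude that $Y_1=Y_0$.
\end{proof}

It remains to relate multidegrees to solutions. Some care is needed, because the
linear conditions on $\Sigma$ and on $Y$ in our equations come from the same
space $\LL$. Let $\mathcal I\subset\PP\times\PP$ be the hypersurface
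$\langle\Sigma,Y\rangle=0$.

\begin{lem}\label{lem:count}
Let $Z$ be a correspondence.
\begin{itemize}
\item[(i)] Suppose $Z\subset\mathcal I$. Let $\nu_j$ be the number of distinct
first coordinates of points in $Z\cap(\PP\LL\times\PP\LL^\perp)$, for generic
$\LL$ of dimension $j$. Then $e_m(Z)=\nu_{m-1}+\nu_m$ for $3\le m\le N-1$.
\item[(ii)] Suppose $Z$ is irreducible and not contained in $\mathcal I$. Let
$\LL'\subset\LL$ be a generic flag of dimensions $m-1$ and $m$, where
$2\le m\le N-1$. Then $Z\cap(\PP\LL\times\PP\LL'^\perp)$ consists of $e_m(Z)$
points outside $\mathcal I$, with distinct first coordinates.
\end{itemize}
\end{lem}

\begin{proof}
The product $T=\PP\LL\times\PP\LL'^\perp$ has class $h^{N-m}k^{m-1}$. The pairing
between $\LL$ and $\LL'^\perp$ has rank one. Hence $T\cap\mathcal I$ is the reduced
union
\begin{equation}\label{eq:union}
(\PP\LL\times\PP\LL^\perp)\,\cup\,(\PP\LL'\times\PP\LL'^\perp),
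\end{equation}
which has dimension $N-2$. Let ${\rm GL}_N$ act linearly on $\Sigma$ and by the
inverse transpose on $Y$. This action is transitive on flags, and its orbits in
$\PP\times\PP$ are $\mathcal I$ and its complement. We apply Kleiman's
transversality theorem \cite{Kle} on each orbit. In case (i), both pieces of
\eqref{eq:union} meet $Z$ transversally inside $\mathcal I$, and the two numbers
of points add up to $e_m(Z)$. In case (ii), the union \eqref{eq:union} misses
$Z\cap\mathcal I$ because $2(N-2)<\dim\mathcal I$, and $T$ meets $Z$ transversally
outside $\mathcal I$.

We now show that the first coordinates in each of these intersections are
distinct. By the same theorem, the points avoid any given subvariety of $Z$ of
smaller dimension. So the fiber of $Z$ over each first coordinate is finite.
Consider the triples formed by a point $(\Sigma,Y)$ and a subspace (in (i)) or a
flag (in (ii)) for which it is an intersection point. In case (ii) we keep only
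points outside $\mathcal I$. Over each component of $Z$, the triples form a
Grassmann bundle whose dimension equals that of the variety of subspaces or
flags. For a generic triple, the space in which $Y$ is required to lie is a
generic proper subspace through $Y$: of $\Sigma^\perp$ in case (i), where
$j\ge2$, and of all symmetric matrices in case (ii). It contains no other point
of the finite fiber over $\Sigma$. The remaining triples form a set of smaller
dimension, so they do not occur for a generic subspace or flag.
\end{proof}

\section{Estimating Equations}\label{sec4}

We begin with the family that contains both estimators studied in \cite{STZ}.

\begin{thm}\label{thm:estimating}
Let $\psi:\S^n_+\to\S^n$ be semialgebraic. Suppose that \eqref{eq:estimating} has
a positive definite solution for every model $\LL$, and only finitely many when
$\dim\LL$ is $1$ or $N$. Let $D_m$ be the degree of the set of all positive
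definite solutions in models of dimension $m$. Then
$$
D_{m-1}+D_m\;\ge\;\phi(n,m)\qquad\hbox{for}\quad 3\le m\le N-1 .
$$
\end{thm}

\begin{proof}
Let $G\subset\PP\times\PP$ be the set of points $(\Sigma,\psi(\Sigma))$, where
$\Sigma\in\S^n_+$ satisfies $\psi(\Sigma)\neq0$ and
$\langle\Sigma,\psi(\Sigma)\rangle=0$. By the hypothesis on one-dimensional
models, the projection of $G$ to the first factor has finite fibers. Hence
$\dim G\le N-1$, and the $(N-1)$-dimensional components of the Zariski closure of
$G$ form a correspondence $Z\subset\mathcal I$.

The map $\psi$ has finitely many zeros, and a dense set of models of each
dimension less than $N$ avoids them. For these models, a solution of
\eqref{eq:estimating} gives a point of $G$. Proposition~\ref{prop:boundary} with
$\WW=\{0\}$ shows that $Z$ contains all $C_r$. By
Proposition~\ref{prop:multiplicity} and Lemma~\ref{lem:count}(i), we have
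$\nu_{m-1}+\nu_m\ge\phi(n,m)$.

The triples $(\Sigma,Y,\LL)$ with $(\Sigma,Y)\in Z$, $\dim\LL=j$ and
$\Sigma\in\LL\subseteq Y^\perp$ form a Grassmann bundle over $Z$. The real
triples over $G\cap Z$ are Zariski dense in it, and each of them gives a positive
definite solution of \eqref{eq:estimating}. The Zariski closure of the solution
set thus contains $(\LL,\Sigma)$ for every triple. This shows $D_j\ge\nu_j$.
\end{proof}

\begin{exmp}
Let $n=6$. Every estimating equation as in Theorem~\ref{thm:estimating} has
degree at least $1527$ for $m=10$ or for $m=11$. The degree of the dual MLE does
not exceed $3054$ for any $m$. In general, since $\phi(n,2)=\phi(n,N-1)$, the
theorem gives $\max_m D_m\ge\frac12\max_m\phi(n,m)$ for all $n\ge3$.
\end{exmp}

Theorem~\ref{thm:estimating} does not bound an individual $D_m$, and we do not
know whether the factor of two is necessary.

\begin{prob}
Do the hypotheses of Theorem~\ref{thm:estimating} imply $D_m\ge\phi(n,m)$ for all
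$m$?
\end{prob}

The next section gives a positive answer for homogeneous links.
Section~\ref{sec6} gives one for $m=2$ and $m=N-1$.

\section{Homogeneous Links}\label{sec5}

The links in \eqref{eq:link} need not be gradients, and they need not be functions
of the eigenvalues. Nevertheless, none of them improves on matrix inversion.

\begin{thm}\label{thm:link}
Let $g$ be a homogeneous algebraic link such that \eqref{eq:link} has a positive
definite solution for every model $\LL$ and every $S\in\S^n_+$. For generic $S$,
the degree $D_m$ of the set of these solutions in models of dimension $m$
satisfies
$$
D_m\;\ge\;\phi(n,m)\qquad\hbox{for}\quad 2\le m\le N-1 .
$$
If equality holds for two consecutive values of $m$ in this range, then
$g(\Sigma)$ is proportional to $\Sigma^{-1}$ for all $\Sigma$, and every solution
is a positive multiple of the dual MLE.
\end{thm}

\begin{proof}
The set $\WW=g(\S^n_+)$ is open, by invariance of domain. For the model spanned
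by one matrix $\Sigma\in\S^n_+$, a solution $t\Sigma$ satisfies
$t^a\langle\Sigma,g(\Sigma)\rangle=\langle\Sigma,g(S)\rangle$. The right side is
nonzero for some $S$, so $\langle\Sigma,g(\Sigma)\rangle$ never vanishes.

By homogeneity, the points $(\Sigma,g(\Sigma))$ form a connected analytic and
semialgebraic manifold $G\subset\PP\times\PP$ of dimension $N-1$. Its Zariski
closure $Z$ is an irreducible correspondence that is not contained in
$\mathcal I$. Proposition~\ref{prop:boundary} applies with the open set $\WW$.
Hence $Z$ contains all $C_r$, and $e_m(Z)\ge\phi(n,m)$.

We next prove $D_m\ge e_m(Z)$. Since $S$ is generic and $g$ is injective,
$W=g(S)$ is generic. In particular, only finitely many points of $Z$ have second
coordinate $W$. Set
$$
\pi(\Sigma,Y)\;=\;\langle\Sigma,W\rangle\,Y-\langle\Sigma,Y\rangle\,W .
$$
This matrix is orthogonal to $\Sigma$, and it is nonzero on a dense open subset
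of $Z$. Let $J$ be the Grassmann bundle over that subset whose points are the
triples $(\Sigma,Y,\LL)$ with $\dim\LL=m$ and
$\Sigma\in\LL\subseteq\pi(\Sigma,Y)^\perp$. Each ray in $\S^n_+$ contains a matrix
$\Sigma$ with $\langle\Sigma,g(\Sigma)\rangle=\langle\Sigma,W\rangle$. For this
matrix, $\pi(\Sigma,g(\Sigma))$ is a nonzero multiple of $g(\Sigma)-W$. Thus every
real triple of $J$ over $G$ gives a solution of \eqref{eq:link}. These triples
are Zariski dense in $J$. So the closure of the solution set contains
$(\LL,\Sigma)$ for all triples in $J$.

Let $\LL$ be generic and put $\LL'=\LL\cap W^\perp$. This is a generic flag.
Lemma~\ref{lem:count}(ii) gives $e_m(Z)$ points $(\Sigma,Y)$ of $Z$ with distinct
$\Sigma\in\PP\LL$ and with $Y=Y'+cW$, where $Y'\in\LL^\perp$. They satisfy
$c\langle\Sigma,W\rangle=\langle\Sigma,Y\rangle\neq0$. Moreover $Y'\neq0$, because
$\PP\LL$ misses the finitely many points that $Z$ pairs with $W$. Hence
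$\pi(\Sigma,Y)=\langle\Sigma,W\rangle Y'$ is a nonzero element of $\LL^\perp$, and
$(\Sigma,Y,\LL)\in J$. This proves the inequality.

Suppose now that equality holds for $m$ and $m+1$. Intersect $Z$ with a product of
generic linear spaces $\PP^m\times\PP^{N-m}$. Both projections of $Z$ are
generically finite, the second because $\WW$ is open. By Bertini's theorem, the
intersection is an irreducible curve $\Gamma$. By \eqref{eq:mmmsv}, the degree of
$h+k$ on $\Gamma$ equals
$$
e_m(Z)+e_{m+1}(Z)\;=\;\phi(n,m)+\phi(n,m+1)\;=\;\sum_{r=1}^{n-1}\delta(m,n,r).
$$
This is also the number of distinct points in which $\Gamma$ meets
$C_1\cup\cdots\cup C_{n-1}$. The entries of the product $\Sigma Y$ are bilinear
forms that vanish at these points. On the normalization of $\Gamma$, all nonzero
entries therefore have the same divisor. So $\Sigma Y$ is constant up to scale
along $\Gamma$.

Two generic points of $Z$ lie on such a curve. Hence there is one matrix $M$ with
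$\Sigma Y\in\CC M$ on all of $Z$. The symmetry of $Y$ gives $M\Sigma=\Sigma M^T$
for all symmetric $\Sigma$, and this forces $M$ to be a multiple of $I_n$. Thus
$g(\Sigma)=\gamma(\Sigma)\Sigma^{-1}$, where the continuous function $\gamma$ has
constant sign. If $\Sigma$ solves \eqref{eq:link}, then
$\gamma(S)\gamma(\Sigma)^{-1}\Sigma$ solves \eqref{eq:dual}.
\end{proof}

\section{Arbitrary Formulas}\label{sec6}

We finally allow any rule that selects a positive definite matrix from a model.
The data play no role now, so this is a statement about strictly feasible linear
matrix inequalities.

\begin{thm}\label{thm:arbitrary}
Let $2\le m\le N-1$ and $d=\min\{m-1,N-m\}$. Let $E$ be a set of pairs
$(\LL,\Sigma)$ with $\Sigma\in\LL\cap\S^n_+$, whose first entries are dense among
the $m$-dimensional models. The degree $D$ of $E$ satisfies the following bounds.
\begin{itemize}
\item[(a)] If $d=1$, then $D\ge n-1=\phi(n,m)$.
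\item[(b)] If $d\le n/2$, then $D\ge\bigl(\lfloor n/d\rfloor/2\bigr)^d$.
\item[(c)] If $\binom{2p+2}{2}\le d$, then $D\ge\delta(q,p,r)$ for all
$0<q<\binom{p+1}{2}$ and $0<r<p$. In particular, $D\ge2^{s^2/2}$ for
$s=\lfloor\sqrt d/13\rfloor$.
\end{itemize}
\end{thm}

For comparison, B\'ezout's theorem and the symmetry of $\phi$ give
$\phi(n,m)\le(n-1)^d$. Also $\phi(n,m)\le2^N$, since \eqref{eq:dual} amounts to
quadratic equations in $N$ unknowns. So, as $n$ grows, the least possible degree
is $\Theta(n^d)$ for fixed $d$. For fixed $\epsilon>0$, it is $n^{\Theta(d)}$ when
$d\le n^{1-\epsilon}$ and $2^{\Theta(n^2)}$ when $d\ge\epsilon n^2$. The dual MLE
attains these rates. Between the last two ranges, our bounds leave a factor of
order at most $\log n$ in the exponent.

The proof specializes $E$ to degenerate models. We keep track of the complex
solutions by means of their Chow form. Say that a form $\Phi(u)$ \emph{contains}
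a projective point $x$ if the linear form $u\cdot x$ divides $\Phi$. This is a
closed condition on the pair $(\Phi,x)$. A nonzero form of degree $D$ contains at
most $D$ points. We make two observations.

\smallskip

\textbf{Chow forms:} Let $R\subset\CC^a\times\PP^b$ be a variety whose generic
fiber over $\CC^a$ has $D$ points. Then there is a nonzero polynomial
$\Phi(\tau,u)$, homogeneous of degree $D$ in $u$, such that $\Phi(\tau,\cdot)$
contains $x$ for all $(\tau,x)\in R$. Indeed, multiply the $D$ linear forms over
the algebraic closure of $\CC(\tau)$, each with first nonzero coefficient one.
The product is Galois invariant. Clear its denominators, and multiply by a
polynomial in $\tau$ that vanishes on the images of the non-dominant components
of $R$.

\smallskip

\textbf{Signs:} Let $\Phi(t,u)$ be a nonzero polynomial, where
$t=(t_1,\ldots,t_n)$. Choose positive integer weights $w_i$ for which a single
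monomial $t^\alpha$ of $\Phi$ has the largest weight, and let $\Phi^{\rm in}(u)$
be its coefficient. For any $\eta\in\{\pm1\}^n$, we have
\begin{equation}\label{eq:signs}
t^{-\alpha}\,\Phi(t,u)\,\longrightarrow\,\Phi^{\rm in}(u)\qquad
\hbox{along}\quad t_i=\eta_i\rho^{w_i},\quad\rho\to\infty .
\end{equation}
So limits of points contained in $\Phi(t,\cdot)$ are contained in one form
$\Phi^{\rm in}$, which does not depend on the sign vector $\eta$.

\smallskip

From now on, $E$ is as in Theorem~\ref{thm:arbitrary}, and we may assume that $D$
is finite.

\begin{lem}\label{lem:special}
Let $B_1(\tau),\ldots,B_m(\tau)\in\S^n$ depend polynomially on real parameters
$\tau$. There is a nonzero polynomial $\Phi(\tau,u)$, homogeneous of degree $D$ in
$u$, with the following property. If the $B_i(\tau)$ are linearly independent and
their span contains a nonzero positive semidefinite matrix, then
$\Phi(\tau,\cdot)$ contains a real point $x$ with $\sum x_iB_i(\tau)\succeq0$.
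\end{lem}

\begin{proof}
Pull back the closure of $E$ to the space of bases $B=(B_1,\ldots,B_m)$, with
coordinates $x$ on the span. Let $\Psi(B,u)$ be the Chow form. If $B$ is a basis
of a model, then $\Psi(B,\cdot)$ contains a real unit vector $x$ with
$\sum x_iB_i\succeq0$. This holds for a dense set of such bases by hypothesis, and
hence for all of them by compactness. Put
$$
B_i(\tau,\epsilon)\;=\;B_i(\tau)+\epsilon\tr(B_i(\tau))\,I_n+\epsilon^2H_i .
$$
For generic $H_i\in\S^n$, the polynomial $\Psi(B(\tau,\epsilon),u)$ is nonzero.
Write it as $\epsilon^j\Phi(\tau,u)+O(\epsilon^{j+1})$ with $\Phi\neq0$. Let $\tau$
be as in the statement, and let $\Sigma_0\neq0$ be a positive semidefinite matrix
in the span. The perturbed span contains
$\Sigma_0+\epsilon\tr(\Sigma_0)I_n+O(\epsilon^2)$, so it is a model for small
$\epsilon>0$. Any limit of the corresponding unit vectors $x$, as $\epsilon\to0$,
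has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
We apply Lemma~\ref{lem:special} to three families.

\smallskip

\emph{Parts (a) and (b) for $m=d+1$.} Let $\ell_1,\ldots,\ell_n$ be linear forms
on $\R^m$, any $m$ of which are independent. Consider the spaces of matrices
$\diag(t_1\ell_1(x),\ldots,t_n\ell_n(x))$. In \eqref{eq:signs}, take for $\eta$
the sign vector of any region of the arrangement $\{\ell_i=0\}$. We find that the
closure of each region in $\R\PP^d$ has a point contained in $\Phi^{\rm in}$.
There are $\sum_{i=0}^d\binom{n-1}{i}\ge\binom nd$ regions, and a point lies in
the closure of at most $2^d$ of them. Hence
$D\ge2^{-d}\binom nd\ge(n/2d)^d$.

For $d=1$, take $\ell_i=x_2-a_ix_1$ and treat $a$ as a further parameter. Let $I$
be the set of indices $i$ such that $\Phi^{\rm in}(a,\cdot)$ contains $(1:a_i)$
for all $a$. Choose a generic real $a$ for which the points $(1:a_i)$ with
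$i\in I$ are consecutive on the circle $\R\PP^1$. The other points $(1:a_i)$ are
not contained in the nonzero form $\Phi^{\rm in}(a,\cdot)$. At least $n-|I|-1$ of
the $n$ arcs have no endpoint indexed by $I$, and each of these has a contained
point in its interior. Hence $D\ge n-1$.

\smallskip

\emph{Parts (a) and (b) for $m=N-d$.} Divide $\{1,\ldots,n\}$ into blocks
$I_1,\ldots,I_d$ of size at least $\lfloor n/d\rfloor\ge2$. Let $\LL(t)$ be
defined by the $d$ equations
$$
\sum_{i\in I_j}t_i\,\sigma_{ii}\;=\;\tr\Sigma,\qquad j=1,\ldots,d .
$$
Choose polynomial matrices $B_i(t)$ that form a basis of $\LL(t)$ outside some
hypersurface $f(t)=0$. For $\Sigma\in\LL(t)$ set
$y^{(j)}=(t_i\sigma_{ii})_{i\in I_j}$. If $\Sigma\neq0$ is positive semidefinite,
then each $y^{(j)}$ has positive coordinate sum, so it is nonzero. We push
forward the points contained in $\Phi(t,\cdot)$ under the rational map
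$\Sigma\mapsto y^{(1)}\otimes\cdots\otimes y^{(d)}$. The Chow form of the image
has degree at most $D$. We multiply it by $f$ and apply \eqref{eq:signs}. In
particular, $f(t)\neq0$ for large $\rho$.

Suppose $\eta$ takes both signs on each block. For large $\rho$, the number $d$
lies strictly between the smallest and the largest $t_i$ in each block. Hence
$\LL(t)$ contains a positive diagonal matrix whose entries sum to $1/d$ on each
block. Passing to the limit, we obtain a list of at most $D$ tuples of real
projective points, independent of $\eta$, with the following property. For each
such $\eta$, some tuple on the list has representatives $y^{(j)}\neq0$ whose
entries $y_i$ satisfy
\begin{equation}\label{eq:conformal}
\eta_i\,y_i\ge0\quad\hbox{for all $i$},\qquad\quad
\sum_{i\in I_j}y_i\ge0\quad\hbox{for all $j$}.
\end{equation}
Now let $\eta$ have exactly one plus sign in each block. Then $y^{(j)}$ has
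exactly one positive entry, in the position of that plus sign. A real projective
point has two representatives up to positive scaling. So one tuple serves at most
$2^d$ of these sign vectors, and $D\ge2^{-d}\lfloor n/d\rfloor^d$.

For $d=1$, suppose $D\le n-2$. Then some nonconstant $v\in\R^n$ is orthogonal to
all points on the list. We may assume $\max v_i>0$. For $\lambda>0$ slightly below
$\max v_i$, the numbers $v_i-\lambda$ are nonzero and take both signs. Let $\eta$
be their sign vector. Then \eqref{eq:conformal} gives the contradiction
$0<\sum y_i(v_i-\lambda)=-\lambda\sum y_i\le0$.

\smallskip

\emph{Part (c).} We use the standard device of writing a semidefinite program and
its dual as one feasibility problem. Put $P=\binom{p+1}{2}$ and
$N'=\binom{2p+2}{2}$. We may assume $\delta(q,p,r)>0$. By \cite[Theorem~7]{NRS},
this is equivalent to Pataki's inequalities
\begin{equation}\label{eq:pataki}
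\binom{p-r+1}{2}\;\le\; q\;\le\; P-\binom{r+1}{2}.
\end{equation}
The parameters are $\tau=(\MM,A,A')$, where $A,A'\in\S^p$ and $\MM$ ranges over an
affine chart in the Grassmannian of $q$-dimensional subspaces of $\S^p$. Let
$\LL_0(\tau)\subset\S^{2p+1}$ consist of the block matrices $\diag(X,Y,z)$ with
$$
X-zA\in\MM,\qquad Y-zA'\in\MM^\perp,\qquad
\langle X,A'\rangle+\langle A,Y\rangle=z\langle A,A'\rangle .
$$
For generic $\tau$ this space has dimension $P$. For $z=1$, given the first two
conditions, the third is equivalent to $\langle X,Y\rangle=0$.

Place $\LL_0(\tau)$ in the upper left corner of $\S^n$. Since $N'\le d$, we have
$n>2p+1$ and $0\le m-P\le N-N'-1$. So we can fix a space $\mathcal U$ of dimension
$m-P$ whose matrices have trace zero and vanish in that corner. Every positive
semidefinite matrix in $\LL_0(\tau)\oplus\mathcal U$ lies in $\LL_0(\tau)$,
because its lower right block has trace zero. We apply Lemma~\ref{lem:special} to
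polynomial matrices that form a basis of $\LL_0(\tau)\oplus\mathcal U$ for
generic $\tau$.

Let $V$ be the complex variety of all $(X,Y,\tau)$ such that
$$
XY=0,\quad\rank X\le r,\quad\rank Y\le p-r,\quad
X-A\in\MM,\quad Y-A'\in\MM^\perp .
$$
It is an affine bundle over the irreducible variety of triples $(X,Y,\MM)$, so it
is irreducible. Its fiber over a generic $\tau$ has $\delta(q,p,r)$ points
\cite[Theorem~7]{NRS}.

Take $X$ and $Y$ positive semidefinite of ranks $r$ and $p-r$ with $XY=0$, and take
$\MM$ real and generic. By \eqref{eq:pataki}, no nonzero matrix in $\MM$ has its
range inside that of $X$, and no nonzero matrix in $\MM^\perp$ has its range inside
that of $Y$. The second fact says that $\MM$ restricts onto all quadratic forms on
$\ker X$. Hence $X+\MM$ contains a positive definite matrix $A$. Likewise,
$Y+\MM^\perp$ contains a positive definite matrix $A'$. The points obtained in this
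way fill an open set of smooth real points of $V$, so they are Zariski dense.

For such a point, let $\diag(\tilde X,\tilde Y,z)\in\LL_0(\tau)$ be nonzero and
positive semidefinite. Since $A$ and $A'$ are positive definite, we have $z\neq0$,
and we scale to $z=1$. Expanding $\langle\tilde X-X,\tilde Y-Y\rangle=0$ gives
$\langle\tilde X,Y\rangle+\langle X,\tilde Y\rangle=0$, and so
$\tilde XY=X\tilde Y=0$. The two facts above now imply $\tilde X=X$ and
$\tilde Y=Y$. Therefore $\Phi(\tau,\cdot)$ contains the coordinate vector of
$\diag(X,Y,1)$. By Zariski density, this holds for all points of $V$ over a generic
$\tau$. We conclude that $D\ge\delta(q,p,r)$.

For the last assertion, we may assume $s\ge1$. Take $p=8s$, $r=7s$ and
$q=\binom{s+1}{2}$. Then $N'=(8s+1)(16s+1)\le169s^2\le d$. Here $q$ is the
codimension of the variety of symmetric matrices of corank at least $s$, so
$\delta(q,p,r)$ is the degree of that variety. The formula of Harris and Tu
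\cite{HT} gives
$$
\delta(q,p,r)\;=\;\prod_{i=0}^{s-1}\frac{\binom{8s+i}{s-i}}{\binom{2i+1}{i}}
\;\ge\;\prod_{i=0}^{s-1}\frac{8^{s-i}}{4^{i}}\;\ge\;2^{s^2/2}.
$$
This completes the proof.
\end{proof}

That $\delta$ can be exponential in the square of the matrix size was shown by
Fawzi and Safey El Din \cite{FS}. Part (c) shows that such degrees cannot be
avoided by settling for an arbitrary interior point in place of an optimal one.
It remains to close the gap for models of intermediate dimension.

\begin{prob}
Is there a constant $c>0$ such that $D\ge\phi(n,m)^c$ for all $n$, all $m$, and all
sets $E$ as in Theorem~\ref{thm:arbitrary}?
\end{prob}

\end{document}
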